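\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PPoA}{\mathrm{PPoA}}

\title{The Pure Price of Anarchy in a Two-Pool Miner's Dilemma Game\\ with Hidden Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the miner's dilemma, two mining pools send each other infiltrators who collect pay but withhold blocks. Wang and Chen let a fraction $p$ of the infiltrators betray their pool by submitting the blocks, and proved that the pure price of anarchy ($\PPoA$) is at most $2$. Their betrayers also hide some of their pay, but that amount is left out of the model. We ask how much can be hidden before the bound fails. We let infiltrators keep a fraction $h$ of their pay, and assume that each pool maximizes the total income of its own miners, hidden pay included. The bound $2$ holds whenever $h\le p$, so it survives even if betrayers hide everything they earn. When $p=0$, in contrast, every $h>0$ makes the worst-case $\PPoA$ infinite. For $p>0$ and $h\le 1/2$, the worst-case $\PPoA$ is $\Theta(1+(h/p)^{1/3})$. As $h\to0$ with $h/p\to\rho\in(0,\infty)$, it tends to $\max\{2,z\}$, where $z>1$ solves $z(z-1)^2=\rho$. We also solve the game between equal pools with no outside miners, where more betrayal can now waste more power, and we give instances with no pure Nash equilibrium.
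\end{abstract}

\section{Introduction}

A proof-of-work currency such as Bitcoin pays for blocks, which a small miner finds very rarely. Miners therefore join pools. A pool measures the work of its members by their partial solutions and divides its revenue accordingly.

This rule can be abused. A pool may register some of its miners with a rival, where they are paid for partial solutions and discard full ones. Eyal~\cite{eyal} named the resulting game between two pools the miner's dilemma. Its pure price of anarchy ($\PPoA$) is the total power of the two pools divided by the power that still produces blocks in equilibrium. Alkalay-Houlihan and Shah~\cite{as} bounded it by $3$ and conjectured the bound $2$. Wang and Chen~\cite{wc} proved the conjecture, and extended it to a game in which a fraction $p$ of the infiltrators betray the pool that sent them.

A betrayer in \cite{wc} does two things: he gives his blocks to the victim, and he hides the extra pay that they bring him. Only the first action enters the reward functions, since a footnote sets the second aside as negligible. Yet a miner who can hide a little may hide more. A manager may also let his infiltrators keep a commission in order to keep them loyal. This suggests the following question.
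\begin{center}
\emph{How much of their pay can infiltrators keep before the bound $2$ fails?}
\end{center}

Let $h$ be the fraction that they keep. Hidden pay stays with the pool's own miners, so one might expect it not to matter to a pool that acts for those miners. It matters because pay that is handed in gets shared with the rival's infiltrators, and hidden pay does not. A pool under heavy attack can therefore protect its income by sending more miners out.

Our contributions are as follows. They concern two pools, each of which maximizes the total income of its own miners. Worst cases are taken over the pool sizes and the outside mining power.
\begin{enumerate}
\item If $h\le p$, then $\PPoA\le2$. This covers every case in which only betrayers hide pay, and it contains the bound $2$ of \cite{wc} as the case $h=0$. (Theorem~\ref{main}(a))
\item If $p=0$, the worst-case $\PPoA$ is infinite for every $h>0$. (Theorem~\ref{main}(b))
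\item For $p>0$ and $h\le1/2$, the worst-case $\PPoA$ is $\Theta(1+(h/p)^{1/3})$. We find its exact limit as $h\to0$ with $h/p$ fixed. In this limit the bound $2$ breaks at $h=2p$. (Theorem~\ref{main}(c))
\item For equal pools with no outside miners and $(p,h)\ne(0,1)$, we give the unique pure equilibrium. Both pools send out all their miners once $h^2(1+p)\ge1-p$, and along $h=p$ the waste is not monotone in $p$. (Theorem~\ref{symmetric})
\item A pure equilibrium exists if $p+h\le1$ and there is some betrayal or some outside power. It can fail to exist if $h^2(1+p)>1-p$. (Theorems~\ref{existence} and~\ref{nonexistence})
\end{enumerate}

Section~\ref{sec:model} defines the game, and Section~\ref{sec:existence} treats existence. Section~\ref{sec:extreme} studies equilibria on the boundary of the strategy space, which give most of our lower bounds. Section~\ref{sec:mutual} studies equilibria in which both pools attack and proves the upper bounds. Section~\ref{sec:nonexistence} gives games without a pure equilibrium. Section~\ref{sec:ppoa} assembles the main theorem.

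\section{Related Work}

Rosenfeld~\cite{rosenfeld} described block withholding as a form of sabotage. Courtois and Bahack~\cite{cb} and Luu et al.~\cite{luu} showed that it can be profitable. The attackers in these two papers keep what they earn at the victim, as our infiltrators do when $h=1$.

In the game of Eyal~\cite{eyal}, all such earnings are redistributed by the attacking pool. Eyal remarks that a disloyal infiltrator might submit blocks and return no revenue, and he excludes this by assuming that pools use verified miners. The bounds of \cite{as,wc} also assume full redistribution. Wang and Chen~\cite{wc} show that the pure equilibrium is then unique, that no pool sends out all its miners, and that $\PPoA\le2/(1+p)$. Existence and the last two properties can all fail when $h>0$.

Other changes to the payment rule have been studied. Chen et al.~\cite{chen} reserve a fraction of a pool's whole revenue for its successful miners, and show that a large enough fraction makes honest mining an equilibrium. We shield only the revenue from infiltration, which can have the opposite effect. Doger and Ulukus~\cite{du} show that a single attacker of a pay-per-share pool should commit all its power. There the victim's rate of pay does not fall with the victim's block revenue, whereas our pools pay proportionally.

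Our model is that of \cite{wc} with one more parameter. We follow that paper in proving existence through concavity and in adding the first-order conditions of the two pools. We know of no earlier bound on the price of anarchy with hidden rewards.

\section{Model}\label{sec:model}

Two pools have mining powers $a\ge b>0$. Further power $t\ge0$ mines honestly outside them. We scale all powers so that $a+b=1$. Pool 1 sends power $x\in[0,a]$ into pool 2, and pool 2 sends power $y\in[0,b]$ into pool 1.

\subsection{Hidden Reward Assumption}

As in \cite{wc}, a fraction $p\in[0,1)$ of the infiltrators submit their blocks to the victim. All infiltrators are paid at the victim's common rate, and they also take part in the distribution of their own pool.

We assume in addition that the infiltrators keep a fraction $h\in[0,1]$ of what the victim pays them, and hand in the rest. If only betrayers keep pay, then $h\le p$. The betrayers of \cite{wc} keep only the pay for their full solutions, which corresponds to $h$ much smaller than $p$. A commission for loyal infiltrators allows $h>p$.

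Each pool acts for its own miners and maximizes their total income, including the part that they keep. A manager who counted hidden pay as a loss would be playing a different game, which we do not study.

\subsection{Reward Functions}

Write $q=1-p$, $k=1-h$ and $Y=x+y$. The effective powers $e_i$ and the registered powers $n_i$ of the pools are
\[
e_1=a-x+py,\qquad e_2=b-y+px,\qquad n_1=a+y,\qquad n_2=b+x .
\]
The wasted power is $W=qY$, and the effective power of the two pools is $E=e_1+e_2=1-W$. Pool $i$ pays $u_i/(E+t)$ per unit of registered power, where
\begin{equation}\label{system}
n_1u_1=e_1+kxu_2,\qquad n_2u_2=e_2+kyu_1 .
\end{equation}
The reward of pool $i$ is $U_i=\pi_i/(E+t)$, where
\[
\pi_1=au_1+hxu_2,\qquad \pi_2=bu_2+hyu_1 .
\]
For $h=0$ this is the game of \cite{wc}.

We have $E=0$ only if $p=0$ and $(x,y)=(a,b)$. Both rewards are then $0$, by convention if $t=0$. This profile is not an equilibrium, since $x=0$ earns a positive reward. So $E>0$ in every equilibrium. We call $1/E$ the \emph{price} of a profile. Throughout, ``equilibrium'' means pure Nash equilibrium.

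We use the abbreviations
\[
P=ab,\qquad M_1=a+hy,\qquad M_2=b+hx,\qquad \Lambda=P-h^2xy,\qquad D=n_1n_2-k^2xy .
\]
Note that $(1-h^2)P\le\Lambda\le P$ and $Y\le n_i\le1$. Expanding gives
\begin{gather}
D=M_1n_2+kyM_2=\Lambda+xM_1+yM_2=Y+(a-x)(b-y)-k^2xy,\label{Dforms}\\
bM_1=\Lambda+hyM_2,\qquad aM_2=\Lambda+hxM_1 .\label{Mforms}
\end{gather}
Solving \eqref{system}, we obtain
\begin{gather}
Du_1=M_2e_1+kxE,\qquad Du_2=M_1e_2+kyE,\label{u}\\
D\pi_1=\Lambda e_1+xM_1E,\qquad D\pi_2=\Lambda e_2+yM_2E,\label{pi}\\
\pi_1+\pi_2=M_1u_1+M_2u_2=E.\label{total}
\end{gather}

\section{Existence of Nash Equilibrium}\label{sec:existence}

The incentives of the pools are governed by two quantities that do not depend on $t$:
\[
F_1=bM_1u_2-\Lambda\,\frac{e_2+pe_1}{E},\qquad
F_2=aM_2u_1-\Lambda\,\frac{e_1+pe_2}{E}.
\]

\begin{lemma}\label{derivative}
If $E>0$, then
\[
(E+t)\,\partial_xU_1=\frac{F_1}{D}-q\tau\pi_1,\qquad
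(E+t)\,\partial_yU_2=\frac{F_2}{D}-q\tau\pi_2,\qquad\text{where }\tau=\frac{t}{E(E+t)} .
\]
Hence, in an equilibrium, $x>0$ implies $F_1\ge0$, and $y>0$ implies $F_2\ge0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{derivative}]
The derivatives $\partial_xu_1,\partial_xu_2$ solve \eqref{system} with $(e_1,e_2)$ replaced by $(ku_2-1,\,p-u_2)$. Formula \eqref{pi} holds for any such pair, with $E$ replaced by its sum. Therefore
\[
D\,\partial_x\pi_1=hDu_2+\Lambda(ku_2-1)-xM_1(hu_2+q)=bM_1u_2-\Lambda-qxM_1,
\]
where the last step uses \eqref{Dforms} and \eqref{Mforms}. Since $e_2+pe_1=E-qe_1$, formula \eqref{pi} gives $\partial_x\pi_1+q\pi_1/E=F_1/D$. Finally, $(E+t)\partial_xU_1=\partial_x\pi_1+q\pi_1/(E+t)$. The argument for pool 2 is the same.
\end{proof}

\begin{lemma}\label{concave}
Let $p+h\le1$. Then $\pi_1$ is concave in $x$, and both $(E+t)^2\partial_xU_1$ and $EF_1/D$ are nonincreasing in $x$ where $E>0$. The same holds for pool 2.
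\end{lemma}

\begin{proof}[Proof of Lemma \ref{concave}]
By \eqref{system}, $\pi_1=(ae_1+M_1xu_2)/n_1$, so it is enough to show that $xu_2$ is concave. We have $u_2=(A_0+A_1x)/(D_0+D_1x)$ with
\[
A_0=n_1(b-y)+ky(a+py),\quad A_1=pn_1-ky,\quad D_0=n_1b,\quad D_1=n_1-k^2y .
\]
Thus $\partial_x^2(xu_2)=2D_0(A_1D_0-A_0D_1)/D^3$. Since $a+py\le n_1$, we have $A_0\ge kb(a+py)$ and
\[
A_0D_1-A_1D_0\ \ge\ bn_1\bigl[k(a+py)-k^3y-pn_1+ky\bigr]=bn_1\bigl[(k-p)n_1-ky(k^2-p)\bigr].
\]
This is nonnegative, because $k-p\ge\max\{0,k^2-p\}$ and $n_1\ge ky$.

The function $(E+t)^2\partial_xU_1=(E+t)\partial_x\pi_1+q\pi_1$ has derivative $(E+t)\partial_x^2\pi_1\le0$. For $t=0$ this function is $EF_1/D$. We did not use $a\ge b$, so the proof also applies to pool 2.
\end{proof}

\begin{theorem}\label{existence}
Let $p+h\le1$. A profile with $E>0$ is an equilibrium if and only if $\partial_xU_1\ge0$ when $x>0$, $\partial_xU_1\le0$ when $x<a$, and the corresponding conditions hold for pool 2. If moreover $t+p>0$, an equilibrium exists.
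\end{theorem}

\begin{proof}[Proof of Theorem \ref{existence}]
By Lemma~\ref{concave}, the sign of $\partial_xU_1$ is nonincreasing in $x$. So $U_1$ is quasiconcave in $x$, and the first-order conditions characterize its maxima. A deviation to a profile with $E=0$ earns nothing and can be ignored. If $t+p>0$, the rewards are continuous on $[0,a]\times[0,b]$. By the Debreu--Fan--Glicksberg theorem (see \cite{glicksberg}), a game has a pure equilibrium if its strategy sets are compact intervals and its rewards are continuous and quasiconcave in the player's own strategy.
\end{proof}

\section{Extreme Equilibrium}\label{sec:extreme}

Following \cite{wc}, we call an equilibrium extreme if some pool sends out none or all of its power. The first kind cannot have price above $2$.

\begin{lemma}\label{onesided}
If $y=0$ and $W\ge1/2$, then $F_1<0$. Consequently, every equilibrium with $W>1/2$ satisfies $x,y>0$ and $F_1,F_2\ge0$.
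\end{lemma}

\begin{proof}[Proof of Lemma \ref{onesided}]
For $y=0$ we have $F_1=qP\bigl[(a-x)/E-x/n_2\bigr]$. If $W\ge1/2$, then $n_2>x\ge1/2$, so
\[
(a-x)n_2=(1-n_2)n_2<(1-x)x\le Ex .
\]
If instead $x=0$, then $W\le b\le1/2$. The rest follows from Lemma~\ref{derivative}.
\end{proof}

The second kind does not occur when $h=0$ \cite{wc}. When $h>0$, a small pool that is flooded with infiltrators may send out all its miners, who then live on their hidden pay. The large pool finds almost every block, so wasting power costs it almost nothing.

\begin{lemma}\label{unbounded}
Let $p=0$ and $h>0$. For every $z>1$, some instance has an equilibrium of price $z$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{unbounded}]
Fix $E=1/z$ and $W=1-E$. For small $b$, consider the profile $(x,y)=(W-b,b)$, in which $0<x<a$. Here $e_2=0$, so $F_1=bM_1u_2\ge0$. As $b\to0$,
\[
D\to W,\qquad u_1\to E,\qquad \pi_1\to E,\qquad F_1\to0,\qquad F_2\to hWE>0 .
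\]
As $t$ ranges over $[0,\infty)$, the number $\tau$ ranges over $[0,1/E)$. For small $b$ we can therefore choose $t$ with $\tau=F_1/(D\pi_1)$. Then $\partial_xU_1=0$. Since $\tau\to0$, also $\partial_yU_2>0$ for small $b$. Theorem~\ref{existence} shows that the profile is an equilibrium.
\end{proof}

Betrayal limits this behavior, because the betrayers of the large pool find blocks for its rival.

\begin{lemma}\label{lower}
Let $p>0$, $0<h\le1/2$ and $z\ge2$. If $p\,z(z-1)^2\le(1-h)^4h$, then some instance with $t=0$ has an equilibrium of price $z$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lower}]
Fix $E=1/z$, $W=1-E$, $Y=W/q$ and $b_0=khE$. The hypothesis says that $pW^2\le k^4hE^3$. Since $E\le W$, it gives $p\le b_0\le E/4\le1/8$. In particular $p\le h$ and $Y<1$.

For $b\in(0,b_0]$, consider the profile $(x,y)=(Y-b,b)$. It satisfies
\[
3/8\le x<a,\qquad n_1=1,\qquad D\le n_2=Y,\qquad e_2=px,\qquad e_2+pe_1=p(a+pb).
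\]
By Theorem~\ref{existence}, it suffices to find $b$ with $F_2\ge0$ and $F_1=0$.

We first show that $F_2\ge0$ for all these $b$. Since $kx/n_2\ge3/16\ge p$, system \eqref{system} gives $u_1\ge e_1+kxe_2/n_2\ge e_1+pe_2$. Hence $F_2\ge a(e_1+pe_2)(M_2-b/E)$. The last factor equals $hY+kb-b/E$, which decreases in $b$. At $b=b_0$ it is at least
\[
h(W+k^2E-k)\ge h\Bigl(\frac{1+k^2}{2}-k\Bigr)\ge0 .
\]

We next show that $F_1$ has a zero. As $b\to0$ we have $u_2\to p$, and so $F_1/b\to p\bigl(1-(1-h^2Y)/E\bigr)<0$. At $b=b_0$ we use $u_2\ge(apx+kbE)/Y$, $\Lambda\le ab$ and $a+pb\le M_1$ to get
\[
F_1\ge\frac{bM_1}{YE}\bigl[kbE^2-pa(Y-Ex)\bigr].
\]
Here $Y-Ex=YW+Eb\le YW(1+2b)$. Also $a(1+2b)\le1+b\le1/k$ and $Y\le W/k$. Therefore
\[
pa(Y-Ex)\le pW^2/k^2\le k^2hE^3=kbE^2,
\]
and $F_1\ge0$ at $b_0$. By continuity, $F_1=0$ for some $b\in(0,b_0]$.
\end{proof}

If infiltrators keep all their pay, the pools need not differ in size.

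\begin{theorem}\label{allkept}
Let $h=1$, $p>0$ and $t=0$. For all pool sizes, the unique equilibrium is $(x,y)=(a,b)$. Its price is $1/p$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{allkept}]
We have $U_1+U_2=1$ and $u_i=e_i/n_i$, so
\[
\pi_1-aE=\frac{ae_1(b-y)}{n_1}-\frac{be_2(a-x)}{n_2}.
\]
Thus $x=a$ guarantees $U_1\ge a$, and $y=b$ guarantees $U_2\ge b$. Hence $(a,b)$ is an equilibrium, and $U_1=a$ in every equilibrium. If $0<x<a$, the reply $y=b$ makes the displayed expression negative. If $x=0$, the expression equals $-aqy(b-y)/n_1$, which is negative for $0<y<b$. So $x=a$ in every equilibrium. In the same way $y=b$.
\end{proof}

\section{Equilibrium under Mutual Attack}\label{sec:mutual}

\subsection{Symmetric Case}

For equal pools the two parameters act through a single number. Put
\[
\kappa=\frac{h^2(1+p)}{1-p},\qquad \sigma=\sqrt{\max\{0,1-\kappa\}} .
\]

\begin{theorem}\label{symmetric}
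Let $a=b$, $t=0$ and $(p,h)\ne(0,1)$. The game has a unique equilibrium. In it each pool sends out the fraction $1/(1+\sigma)$ of its power, and the price is $(1+\sigma)/(p+\sigma)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{symmetric}]
Let $f_1=2x$ and $f_2=2y$. By \eqref{pi},
\begin{equation}\label{difference}
D(\pi_1-\pi_2)=\frac q8\,\phi,\qquad\text{where }\phi=(f_1-f_2)(1-f_1-f_2+\kappa f_1f_2).
\end{equation}
When $E>0$ the rewards sum to $1$, so $U_1-1/2$ has the sign of $\phi$. Let $f^*=1/(1+\sigma)$. By symmetry it suffices to show two things: $f_1=f^*$ guarantees $\phi\ge0$, and every $f_2\ne f^*$ has a reply with $\phi>0$.

If $\kappa<1$, then $f_1=f^*$ gives $\phi=\sigma(f^*-f_2)^2$, which proves both. If $\kappa\ge1$, then $p>0$, and $f_1=f^*=1$ gives $\phi=(\kappa-1)f_2(1-f_2)\ge0$. For $f_2<1$ we have $1-2f_2+\kappa f_2^2>0$, so any $f_1$ slightly above $f_2$ gives $\phi>0$.

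The price is $1/(1-qf^*)=(1+\sigma)/(p+\sigma)$.
\end{proof}

For $h=0$ this is the value $2/(1+p)$ of \cite{wc}, which decreases in $p$. Suppose instead that betrayers keep all their pay, so that $h=p$. The price is then $2$ at $p=0$ and $3/2$ at $p=1/2$. It climbs back to $1/p_0\approx1.839$ at the root $p_0\approx0.544$ of $p^3+p^2+p=1$. So more betrayal can waste more power.

\subsection{General Case}

We now allow arbitrary $a$, $b$ and $t$. Both upper bounds start from the sum of the two first-order conditions.

\begin{lemma}\label{sum}
Let $B=bx+ay$ and
\[
N=q(Y^2-P)+h(B+pY^2)-(1+p)h^2xy .
\]
If $F_1,F_2\ge0$, then
\begin{equation}\label{key}
\Lambda N\ \le\ hD\,(xM_1u_1+yM_2u_2)\ \le\ hDE\max\{x,y\}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{sum}]
By \eqref{Mforms},
\[
F_1+F_2=h(xM_1u_1+yM_2u_2)-\Lambda(1+p-u_1-u_2).
\]
We have $D=P+ax+by+(2h-h^2)xy$, and expanding \eqref{u} gives
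\[
D(u_1+u_2)=2P+(1+p)(ax+by)-qY^2-h(B+pY^2)+2(1+p)hxy .
\]
So $D(1+p-u_1-u_2)=N$, which proves the first inequality. The second follows from \eqref{total}.
\end{proof}

For $h=0$, inequality \eqref{key} says that $x+y\le\sqrt{ab}\le1/2$. With Lemma~\ref{onesided}, this already gives the bound $2$ of \cite{wc}.

For $0<h\le p$ we need two steps. The first shows that, when half the power is wasted, the large pool sustains its attack only if the small pool sends out at least $p$. The second shows that \eqref{key} then fails.

\begin{lemma}\label{stepone}
Let $0<h\le p<1/2$. If $W\ge1/2$ and $F_1\ge0$, then $y\ge p$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{stepone}]
Suppose that $y<p$. By Lemma~\ref{concave}, lowering $x$ preserves $F_1\ge0$. Since $qy\le1/2$, we may therefore assume that $W=E=1/2$. Then $Y=1/(2q)=1/2+pY$ and $Y<1$.

Put $\gamma=\Lambda/(bM_1)$, $L=\gamma D$ and $w=y+hx$, so that $0<w\le Y$. By \eqref{Mforms},
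\[
\gamma=1-h\,\frac{yM_2}{bM_1}\ge k,
\]
because $bM_1-yM_2=ab-y(kb+hx)\ge0$. By \eqref{u}, the condition $F_1\ge0$ reads $(p+2qe_2)L\le M_1e_2+ky/2$. Equivalently,
\begin{equation}\label{firstpool}
pL-ky/2\ \le\ 2qe_2\,(M_1Y-L).
\end{equation}

For the left side, \eqref{Dforms} gives $D\ge Y-xy+hxy$. Hence
\[
pL-ky/2\ \ge\ k(pD-y/2)\ \ge\ k\bigl[Y(p-y)+pyw\bigr]\ \ge\ qw(p-qy)\ >\ 0 .
\]
In particular $M_1Y-L>0$. For the right side, \eqref{Dforms} gives
\[
L=\frac{\Lambda}{b}\,n_2+\gamma kyM_2\ge(a-h^2x)Y+k^2yw .
\]
So $M_1Y-L\le w(hY-k^2y)\le w(pY-q^2y)$. Also $0\le2e_2=1-2e_1\le1-2py$. Thus \eqref{firstpool} implies $\psi(y)\ge0$, where
\[
\psi(s)=(1-2ps)(pY-q^2s)-(p-qs).
\]

The function $\psi$ is convex, and $\psi(0)=p(Y-1)<0$. Using $Y\le1/2+p$ and $q^2\ge3/4-p$, we also have
\[
\frac{\psi(p)}{p}\le(1-2p^2)\Bigl(2p-\frac14\Bigr)-p=-4\Bigl(p-\frac13\Bigr)^2\Bigl(p+\frac{13}{24}\Bigr)-\frac1{108}<0 .
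\]
So $\psi<0$ on $[0,p]$, a contradiction.
\end{proof}

\begin{lemma}\label{two}
If $h\le p$, every equilibrium satisfies $W\le1/2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{two}]
Suppose that $W>1/2$. Then $p<1/2$, and \eqref{key} holds by Lemma~\ref{onesided}. We have already excluded $h=0$. So Lemma~\ref{stepone} gives $p\le y\le b$, and hence $pq\le P\le1/4$. We bound the terms of \eqref{key} in turn.

First, $x\le Y-p\le qY=W$ and $y\le1/2<W$. So $E\max\{x,y\}\le EW\le1/4$.

Second, put $g=b-y\in[0,b-p]$. Since $2qY>1$ and $Y\le1$, we have $a-x=1-Y-g\le Y(1-2p-g)$. The function $g(1-2p-g)$ increases on $[0,b-p]$ and equals $P-pq$ at the right end. So \eqref{Dforms} gives $D\le Y(1+P-pq)$.

Third, we have
\begin{align*}
q(Y^2-P)/Y&=W-q^2P/W>(1-4q^2P)/2\ge0,\\
B/Y&=b+(1-2b)y/Y\ge b+(1-2b)p=P+pq+(b-p)^2,\\
\bigl(pY^2-(1+p)hxy\bigr)/Y&\ge pY/2\ge p/(4q),
\end{align*}
where the last line uses $xy\le Y^2/4$. Since $h\le p$, these bounds give $N>hY\,H(P)$, where
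\[
H(P)=\frac{1-4q^2P}{2p}+P+pq+\frac{p}{4q}.
\]

Together with $\Lambda\ge(1-p^2)P$, inequality \eqref{key} now yields
\begin{equation}\label{false}
4(1-p^2)\,P\,H(P)<1+P-pq .
\end{equation}
The left side is concave in $P$, because $2q^2\ge p$, and the right side is linear. It is therefore enough to show that \eqref{false} fails at both ends of $[pq,1/4]$.

At $P=1/4$ we have $H=5/4+p/2-p^2+p/(4q)\ge5/4+p/(4q)$. The left side is thus at least $5/4+p/4-p^2$, which is at least $5/4-pq$.

At $P=pq$ we have
\begin{align*}
4PH&=2q-8pq^4+8p^2q^2+p^2\\
&=1+(1-2p)^2(1-3p)^2+4p^2q+4p^4(1-2p)\ \ge\ 1+2p^2 .
\end{align*}
The left side is thus at least $(1-p^2)(1+2p^2)\ge1$. So \eqref{false} is impossible.
\end{proof}

The next lemma shows that the equilibria of Lemma~\ref{lower} are nearly the worst possible.

\begin{lemma}\label{upper}
There is an absolute constant $K$ such that, for $h\le1/2$, every equilibrium of price $z>2$ satisfies $p\,z(z-1)^2\le(1+Kh)\,h$.
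\end{lemma}

\begin{proof}[Proof of Lemma \ref{upper}]
We have $W>1/2$, and we must show that $pW^2\le(1+Kh)hE^3$. By Lemma~\ref{two}, $p<h$. By Lemma~\ref{onesided}, $F_1,F_2\ge0$. All constants in $O(\cdot)$ below are absolute.

Let $\eta\le1/320$ be a small positive absolute constant, fixed in Case 2. If $hE\ge\eta$, then $pW^2\le h\le\eta^{-4}h^2E^3$, and we are done. So assume that $hE<\eta$.

Since $B\ge2xy$, we have $N\ge q(Y^2-P)$. By \eqref{Dforms}, $D\le Y+(1-Y)b\le Y(1+b)$. So \eqref{key} gives
\begin{equation}\label{size}
(1-h^2)\,q\,P\,(1-P/Y^2)\le(1+b)\,hE .
\end{equation}
In particular $P(1-P/Y^2)\le4hE$.

\emph{Case 1: $P\le\frac34Y^2$.} Then $b\le2P\le32hE$, so $b\le1/10$ and $b=O(h)$. Using $P=b(1-b)$ and $P/Y^2\le4b$ in \eqref{size}, we improve this to
\begin{equation}\label{smallb}
b\le(1+O(h))\,hE .
\end{equation}
Again let $\gamma=\Lambda/(bM_1)$. By \eqref{Mforms}, $0\le1-\gamma\le h(b+h)/a$. Hence $1-\gamma=O(h^2)$ and $\gamma\ge2/3$.

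The condition $F_1\ge0$ says that $\gamma(e_2+pe_1)\le Eu_2$. By \eqref{u} and $D\ge M_1Y$, we have $u_2\le(e_2+bE/a)/Y$. Put $g=b-y$. Then $e_2=g+px\le g+pY$ and $e_2+pe_1\ge g+pa$. Therefore
\begin{equation}\label{largepool}
g(\gamma Y-E)+pY(a\gamma-E)\le bE^2/a .
\end{equation}

If $E\le1/3$, the first term is nonnegative. If $E>1/3$, then $Y\ge E$ shows that it is at least $-b(1-\gamma)$, which is $-O(h^3E^3)$. For the second term, put $\delta=1-a\gamma$. Then $\delta=O(h)$ and $\delta\le2/5$, and
\[
Y(a\gamma-E)=Y(W-\delta)\ge(1-2\delta)W^2 .
\]
Now \eqref{smallb} and \eqref{largepool} give $pW^2\le(1+O(h))hE^3$.

\emph{Case 2: $P>\frac34Y^2$.} Then $P>3/16$ and $Y^2<1/3$. Hence $E>2/5$ and $h<5\eta/2$. By \eqref{size},
\[
\Bigl(Y^2-\frac14\Bigr)+\frac{(a-b)^2}{4}=Y^2-P=O(h),
\]
and both terms on the left are nonnegative. So, up to errors $O(\sqrt h)$, each of $a,b,M_1,M_2,Y,E$ equals $1/2$, while $e_1=1/2-x$ and $e_2=1/2-y$. To the same accuracy, $\Lambda=B=1/4$, and $Du_1=Du_2=1/4$ by \eqref{u}. Thus $\Lambda B$ and $D(xM_1u_1+yM_2u_2)$ both equal $1/16+O(\sqrt h)$. The first inequality of \eqref{key} then gives
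\[
\Lambda q(Y^2-P)\le h\bigl[D(xM_1u_1+yM_2u_2)-\Lambda B\bigr]+O(h^2)=O(h^{3/2}).
\]
On the other hand, $Y>1/(2q)$ gives $Y^2-P\ge p/2$. Hence $p=O(h^{3/2})$, with a constant that does not depend on $\eta$. If $\eta$ is small enough, this implies $p\le(2/5)^3h\le hE^3$.
\end{proof}

\section{Non-existence of Nash Equilibrium}\label{sec:nonexistence}

When $\kappa>1$, the equilibrium of Theorem~\ref{symmetric} does not survive the arrival of a few outside miners, and no other pure equilibrium replaces it.

\begin{theorem}\label{nonexistence}
Let $a=b$ and $h^2(1+p)>1-p$. For all sufficiently small $t>0$, the game has no equilibrium.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{nonexistence}]
Suppose that equilibria exist along a sequence $t\downarrow0$. The hypothesis forces $p>0$. So $E\ge p>0$, and the rewards are jointly continuous in $(x,y,t)$. Every limit point of these equilibria is thus an equilibrium for $t=0$. By Theorem~\ref{symmetric}, they converge to $(a,b)$.

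At $y=b$, formula \eqref{difference} shows that $2\pi_1-E$ is a positive multiple of $f_1(f_1-1)/(d_0+d_1f_1)$, where $d_0,d_1>0$. This function has second derivative $2d_0(d_0+d_1)/(d_0+d_1f_1)^3>0$. So $\partial_x^2\pi_1>0$ in a neighborhood of $(a,b)$ that does not depend on $t$.

A best response with reward $U$ maximizes $\pi_1-U(E+t)$, and $E$ is linear in $x$. In this neighborhood a best response therefore cannot be interior. Hence $x=a$, and likewise $y=b$, for all small $t$ in the sequence.

By \eqref{difference}, $U_1=E/(2(E+t))$ at both $(a,b)$ and $(0,b)$. The second profile has the larger $E$, and $t>0$. So pool 1 gains by withdrawing its infiltrators, a contradiction.
\end{proof}

Thus, when betrayers keep all their pay, an equilibrium always exists for $0<p\le1/2$ and can fail to exist for $p>p_0\approx0.544$.

\section{Pure Price of Anarchy}\label{sec:ppoa}

As in \cite{as,wc}, welfare is the effective power of the two pools. The $\PPoA$ of an instance that has an equilibrium is therefore the supremum of the prices of its equilibria. Let $\Gamma(p,h)$ be the supremum of the $\PPoA$ over all such instances $(a,b,t)$.

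For $\rho>0$, let $\zeta(\rho)$ be the unique root $z>1$ of $z(z-1)^2=\rho$. The function $\zeta$ is continuous and increasing, $\zeta(2)=2$, and $\rho^{1/3}\le\zeta(\rho)\le1+\rho^{1/3}$.

\begin{theorem}\label{main}
In the two-pool miner's dilemma with betrayal rate $p\in[0,1)$ and hidden fraction $h\in[0,1]$, the following hold.
\begin{enumerate}
\item[(a)] If $h\le p$, then $\Gamma(p,h)\le2$. Equality holds at $p=h=0$.
\item[(b)] If $h>0$, then $\Gamma(0,h)=\infty$.
\item[(c)] Let $p>0$ and $0<h\le1/2$. With an absolute constant $K$,
\[
\Gamma(p,h)\le\max\Bigl\{2,\ \zeta\Bigl((1+Kh)\frac hp\Bigr)\Bigr\},
\]
and
\[
\Gamma(p,h)\ge\zeta\Bigl((1-h)^4\,\frac hp\Bigr)\qquad\text{if }(1-h)^4h\ge2p .
\]
Hence $\Gamma(p,h)=\Theta(1+(h/p)^{1/3})$ uniformly in this range. If $h\to0$ and $h/p\to\rho\in(0,\infty)$, then $\Gamma(p,h)\to\max\{2,\zeta(\rho)\}$.
\item[(d)] If $p>0$ and $h^2(1+p)\ge1-p$, then $\Gamma(p,h)=1/p$.
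\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Part (a) follows from Lemma~\ref{two} and Theorem~\ref{symmetric}. Part (b) is Lemma~\ref{unbounded}.

The two inequalities in (c) are Lemmas~\ref{upper} and~\ref{lower}. The first gives $\Gamma=O(1+(h/p)^{1/3})$. The second gives $\Gamma\ge(h/(16p))^{1/3}$ when $h\ge32p$. When $h<32p$, Theorem~\ref{symmetric} supplies an equilibrium, so $\Gamma\ge1$. This proves the order of growth.

For $\rho>2$, both bounds in (c) tend to $\zeta(\rho)$. For $\rho\le2$, the upper bound tends to $2$. So does the price in Theorem~\ref{symmetric}, since $p\to0$ and $\sigma\to1$.

For (d), every profile has $E\ge p$, and Theorem~\ref{symmetric} gives an equilibrium with $E=p$.
\end{proof}

This answers our question for small hidden rewards. Fix $\varepsilon>0$ and let $h>0$ be small enough in terms of $\varepsilon$. Then the bound $2$ holds if $h\le(2-\varepsilon)p$, and it fails if $h\ge(2+\varepsilon)p$.

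For $h\le1/2$, very large prices require very unequal pools. Indeed, \eqref{size} shows that an equilibrium of price $z\ge3$ has $b\le32h/z$. Parts (b) and (c) describe the worst case of the game, and they are not predictions for a network of minority pools.

\section{Conclusion}

We restored the hidden reward to the two-pool miner's dilemma with betrayal, for pools that maximize the income of their own miners. Leaving it out does not affect the bound $2$ as long as only betrayers hide pay. Once loyal infiltrators keep a share too, the worst case for $h\le1/2$ grows like the cube root of $h/p$, and it is infinite without betrayal. A commission that buys loyalty raises $h$ and lowers $p$, so it moves the game toward this regime.

We have not determined the exact value of $\Gamma(p,h)$ in general, nor its order of growth for small $p$ when $1/2<h<\sqrt{(1-p)/(1+p)}$. Uniqueness of the equilibrium for $h>0$ and $p+h\le1$ is open outside the symmetric case with $t=0$. So is the game with hidden rewards among more than two pools.

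\end{document}
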